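\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Hb}{\overline{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{How to Optimize Copyright Regression with One Fixed Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copyright regression, introduced by Chu, Song and Yang, is a softmax model of attention training in which a reciprocal penalty keeps the fit away from protected data. Their main theorem says that the minimizer $x^*$ of the regularized objective can be found to within distance $\epsilon$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations of nearly input-sparsity cost. Their argument estimates the Hessian term by term and then invokes the local theory of Newton's method.

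We give a proof of about one page, based on one variance bound and one contraction estimate. It keeps the iteration count, makes each iteration cheaper, and works from every starting point. Its one-time setup has a term logarithmic in the condition number, which fits in the original time budget whenever that number is at most quasi-polynomial. A second short argument meets the budget for every condition number if the floor function has unit cost. We do not remove the term without that operation, and we show that the original proof does not remove it either.
\end{abstract}

\section{Introduction}

A language model can reproduce text on which it was trained, and some of that text is under copyright. Chu, Song and Yang \cite{csy23} study this problem in softmax regression, a simplified model of the attention unit of a transformer \cite{vsp17}. They add to the training loss the reciprocal of the loss on the protected data, so that a close fit to that data becomes expensive.

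Their main theorem \cite[Theorem~15]{csy23} states that the resulting objective, with a quadratic regularizer, can be minimized quickly. The proof computes the Hessian entry by entry and splits the contribution of the penalty into five matrices. It proves spectral and Lipschitz bounds for these matrices, imports further bounds from \cite{dls23}, and finishes with a convergence lemma for the approximate Newton method from \cite{lsz23}.

This paper makes two contributions.
\begin{enumerate}
\item We prove the optimization guarantee without a formula for the Hessian, a Lipschitz bound on it, or a condition on the starting point (Theorem~\ref{thm:main}). The only result we quote is a standard subspace embedding, which replaces the sampling routine quoted in \cite{csy23}.
\item We account for the condition number. The convergence lemma used in \cite{csy23} fails for ill-conditioned Hessians. In Theorem~\ref{thm:main} the condition number enters only the setup, through its logarithm, and in Theorem~\ref{thm:free} it does not enter at all. Remark~\ref{rem:scope} compares both theorems with the original claim and states the one case they leave open.
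\end{enumerate}

The idea is as follows. Along a line in logit space, the first two derivatives of softmax are controlled by a single variance, which is at most $1/2$. After the pole of the penalty is smoothed out, this shows that the Hessian of the objective is everywhere within a factor $1\pm 5/16$ of the constant Hessian of the regularizer. We sketch that constant matrix once and use it to precondition gradient descent. Each step then divides the error by three in the norm of the preconditioner. Section~\ref{sec:method} defines the method, and Section~\ref{sec:guarantees} states the guarantees.

\section{Related Work}

We review the origin of the problem and the sources of the ideas we use.

\medskip\noindent\textbf{Copyright and Generative Models.}
Vyas, Kakade and Barak \cite{vkb23} formalize copyright protection by comparing a model with one trained without the protected work. The approach of \cite{csy23} changes the training objective instead. The objective and the hypotheses in the present paper are those of \cite{csy23}.

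\medskip\noindent\textbf{Softmax Regression.}
The route through a positive definite Hessian, a Lipschitz Hessian and approximate Newton steps is used for exponential regression in \cite{lsz23} and for softmax regression in \cite{dls23}. The latter is the work closest to ours. Deng, Li and Song already observe there that, for large weights and without the reciprocal penalty, the Hessian of the regularizer approximates the full Hessian spectrally. They use this to make Newton steps cheap, and we use the same kind of comparison as the whole convergence argument. We know of no proof of the theorem of \cite{csy23} other than the original one.

\medskip\noindent\textbf{Optimization and Convergence of Sketched Methods.}
The contraction estimate for gradient descent and the chord method are classical \cite{pol87,kel95}. Preconditioning by a single sketch comes from least squares \cite{rt08,cw13}. Linear convergence of Newton-type methods under multiplicative comparisons of Hessians is studied in \cite{ksj18,mbr19}, and \cite{mbr19} notes that one sketch can be reused. The Euclidean one-step bound of \cite[Lemma~7]{xyr16} for a spectrally approximated Hessian already depends on the condition number. Continuing a barrier by a polynomial near its pole is known as relaxing the barrier; see \cite{fe15} and its references. The packing of integers in Appendix~\ref{app:free} is Kronecker substitution, which is applied to dense matrix products in \cite[Observation~16]{lz07}.

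\section{Preliminary}

Section~\ref{sec:notation} fixes notation and the cost model. Section~\ref{sec:problem} recalls the objective and the claim to be proved.

\subsection{Notations}\label{sec:notation}

For a matrix, $\|\cdot\|$ is the spectral norm, $\sigma_{\min}$ is the least singular value, and $\nnz$ is the number of nonzero entries. The symbol $\preceq$ is the semidefinite order. The softmax map is $s(z):=\exp(z)/\langle\exp(z),\mathbf{1}_n\rangle$, with $\exp$ applied entrywise.

Time is the number of arithmetic operations, comparisons and exponentials on real numbers. Matrices of size $d\times d$ are multiplied and inverted in time $O(d^\omega)$. Since the input includes vectors of length $n$, we use the usual convention $\nnz(A)\ge n$ in time bounds.

\subsection{Problem Definition}\label{sec:problem}

\begin{definition}[Copyright Regression, \cite{csy23}]
Let $A\in\R^{n\times d}$, $b,w\in\R^n$, $W:=\diag(w)$ and $\gamma_c>0$. The first $n_1$ of the $n=n_1+n_2$ rows are protected, and $E$ is the diagonal projection onto those coordinates. Put\footnote{The dimensions in the formula for the protected prediction in \cite{csy23} do not match. We read it as the first $n_1$ coordinates of $s(Ax)$. If the protected rows are instead normalized separately, Lemma~\ref{lem:line} applies in dimension $n_1$, and the gradient and Hessian formulas each split into two terms of the same shape. Theorems~\ref{thm:main} and~\ref{thm:free} are unchanged.}
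\[
\ell(x):=\|s(Ax)-b\|_2^2,\qquad \ell_1(x):=\|E(s(Ax)-b)\|_2^2,\qquad \ell_2:=\ell-\ell_1 .
\]
The objective, which equals $+\infty$ where $\ell_1$ vanishes, is
\[
L(x):=\tfrac12\ell(x)+\gamma_c\,\ell_1(x)^{-1}+\tfrac12\|WAx\|_2^2 .
\]
\end{definition}

\begin{assumption}\label{ass}
For given parameters $\gamma\in(0,1)$ and $l>0$:
\begin{itemize}
\item $A$ has rank $d$, and $\|b\|_2\le1$;
\item $w_i^2\ge K+l/\sigma_{\min}(A)^2$ for every $i$, where $K:=8+200\gamma_c\gamma^{-3}$;
\item the point $x^*$ satisfies $\ell_1(x^*)\ge\gamma$ and $\nabla L(x^*)=0$.
\end{itemize}
\end{assumption}

The theorem in \cite{csy23} inherits these conditions from the lemmas that its proof invokes (Lemmas~13 and~14 and Appendices~D and~E there). Some such conditions are necessary, since for $A=0$ every point is optimal. The original proof needs the lower bound $\gamma$ wherever it evaluates the Hessian. We need it only at $x^*$.

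For a starting point $x_0$, an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,0.1)$, write
\[
r_0:=\|x_0-x^*\|_2,\qquad T:=\lceil\log(r_0/\epsilon)\rceil,\qquad
\mathcal{B}:=(\nnz(A)+d^\omega)\cdot\poly(\log(n/\delta)).
\]
We assume $r_0>\epsilon$, as otherwise $x_0$ is already an answer. The claim of \cite{csy23} is:
\begin{equation}\label{eq:claim}
\text{with probability $1-\delta$, $T$ iterations of cost $O(\mathcal{B})$ give $\widetilde{x}$ with $\|\widetilde{x}-x^*\|_2\le\epsilon$.}
\end{equation}
It is made under the further conditions $\|A\|,\|x^*\|_2\le R$ and $Mr_0\le0.1l$. Here $R\ge10$, and $M=n^{1.5}\exp(60R^2)$ serves as an upper bound for the Lipschitz constant in \cite[Lemma~14]{csy23}.

\section{Methodology: Relaxed Copyright Regression}\label{sec:method}

Section~\ref{sec:relax} removes the pole of the penalty without moving $x^*$. Section~\ref{sec:update} gives the iteration.

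\subsection{Relaxed Penalty}\label{sec:relax}

Below $\gamma$, we replace $1/q$ by its cubic Taylor polynomial at $\gamma$.

\begin{definition}[Relaxed objective]
Let $\psi(q):=1/q$ for $q\ge\gamma$. For $q\le\gamma$, let $\psi(q):=(1+y+y^2+y^3)/\gamma$, where $y=1-q/\gamma$. Define
\[
\phi(z):=\tfrac12\|s(z)-b\|_2^2+\gamma_c\,\psi\big(\|E(s(z)-b)\|_2^2\big),\qquad
\Lh(x):=\phi(Ax)+\tfrac12\|WAx\|_2^2 .
\]
\end{definition}

The function $\psi$ is $C^3$. On $[0,1]$ the first three derivatives of $1+y+y^2+y^3$ are at most $6$, $8$ and $6$. Hence
\begin{equation}\label{eq:psi}
|\psi^{(j)}(q)|\le 8\max\{q,\gamma\}^{-j-1}\qquad\text{for } q\ge0 \text{ and } j=1,2,3 .
\end{equation}
Wherever $\ell_1\ge\gamma$, the functions $\Lh$ and $L$ have the same value, gradient and Hessian. In particular, $\nabla\Lh(x^*)=0$.

\subsection{Update Rule}\label{sec:update}

\begin{definition}[Update with a fixed matrix]
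For an invertible $P\in\R^{d\times d}$, let $\Phi(x):=x-P^{-1}\nabla\Lh(x)$.
\end{definition}

Since $\nabla\Lh(x^*)=0$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:error}
\Phi(x)-x^*=(I-P^{-1}\Hb)(x-x^*),\qquad
\Hb:=\int_0^1\nabla^2\Lh\big(x^*+t(x-x^*)\big)\,\mathrm{d}t .
\end{equation}
It therefore suffices to find one matrix $P$ that is close to all of these Hessians.

\section{Optimization Properties of Objective Function \texorpdfstring{$\Lh$}{}}

Section~\ref{sec:grad} gives the cost of a step, and Section~\ref{sec:psd} compares the Hessian with a constant matrix. Theorem~\ref{thm:main} needs nothing else about $\Lh$. Section~\ref{sec:lip} is used only for Theorem~\ref{thm:free}.

\subsection{Gradient of \texorpdfstring{$\Lh$}{}}\label{sec:grad}

\begin{lemma}[Gradient]\label{lem:grad}
Let $p=s(Ax)$, $c=p-b$ and $J=\diag(p)-pp^\top$. Then
\[
\nabla\Lh(x)=A^\top(Jh+W^2Ax),\qquad h:=c+2\gamma_c\,\psi'(\ell_1(x))\,Ec .
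\]
Given $P^{-1}$, one evaluation of $\Phi$ takes time $O(\nnz(A)+d^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:grad}.

\subsection{Hessian of \texorpdfstring{$\Lh$}{} is Positive Definite}\label{sec:psd}

\begin{lemma}[Two-sided bound]\label{lem:psd}
Let $G:=A^\top W^2A$. Under Assumption~\ref{ass}, every $x\in\R^d$ satisfies
\[
\tfrac{11}{16}G\preceq\nabla^2\Lh(x)\preceq\tfrac{21}{16}G
\qquad\text{and}\qquad \nabla^2\Lh(x)\succeq l\cdot I_d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:psd}. The lemma makes $x^*$ the unique minimizer of $\Lh$. Since $\psi(q)=(1-y^4)/q\le1/q$ for $0<q\le\gamma$, we have $\Lh\le L$ with equality at $x^*$. So $x^*$ is also the unique minimizer of $L$.

\subsection{Hessian of \texorpdfstring{$\Lh$}{} is Lipschitz}\label{sec:lip}

\begin{lemma}\label{lem:lip}
Let $\|b\|_2\le1$ and $\Lambda:=(33+2232\gamma_c\gamma^{-4})\|A\|^3$. Then all $x,x'\in\R^d$ satisfy
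\[
\|\nabla^2\Lh(x)-\nabla^2\Lh(x')\|\le\Lambda\|x-x'\|_2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:lip}. The constant in \cite[Lemma~14]{csy23} is at least $(13344\gamma_c+2)\gamma^{-4}n^{1.5}\exp(40R^2)$, which exceeds $\Lambda$. Hence $\Lambda\le M$ whenever $M$ bounds that constant, as the original proof requires. The original condition $Mr_0\le0.1l$ then implies $\Lambda r_0\le0.1l$.

\section{Optimization and Copyright Protection Guarantees}\label{sec:guarantees}

Section~\ref{sec:min} contains the main result. Section~\ref{sec:protect} treats the companion statement of \cite{csy23} on protection, which is independent of it.

\subsection{Minimizing Loss Guarantee}\label{sec:min}

\begin{theorem}[Minimizing $L$]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $x_0\in\R^d$ be arbitrary, and let $\kappa:=\|WA\|/\sigma_{\min}(WA)$. There is a randomized algorithm for which the following hold with probability at least $1-\delta$.
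\begin{itemize}
\item After a one-time setup, it runs $T$ iterations and outputs $\widetilde{x}$ with $\|\widetilde{x}-x^*\|_2\le\epsilon$.
\item Each iteration takes time $O(\nnz(A)+d^2)$.
\item The setup takes time $O(\mathcal{B}+(\nnz(A)+d^2)\log\kappa)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under the original condition on the starting point, another choice of $P$ removes $\kappa$.

\begin{theorem}[Minimizing $L$ for every condition number]\label{thm:free}
Suppose that Assumption~\ref{ass} holds and $\Lambda r_0\le0.1l$. Then a deterministic algorithm has the first two properties in Theorem~\ref{thm:main}. Its setup takes time $O(\nnz(A)+d^\omega)$ if the floor function has unit cost, and time $O(nd^{\omega-1})$ otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:free}.

\begin{remark}[Comparison with the original claim]\label{rem:scope}
Both theorems match the accuracy and the iteration count in \eqref{eq:claim}, with cheaper iterations. If the setup is also charged, spread over the $T$ iterations, then \eqref{eq:claim} holds
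\begin{itemize}
\item by Theorem~\ref{thm:main}, from every starting point, whenever $\log\kappa\le T\cdot\poly(\log(n/\delta))$. This covers every accuracy when $\kappa$ is at most quasi-polynomial in $n/\delta$, and every $\kappa$ when $\epsilon\le r_0/\kappa$;
\item by Theorem~\ref{thm:free}, for every $\kappa$ and every accuracy, if the floor function has unit cost. That setup uses very long integers, so its bound counts operations and not bits.
\end{itemize}
We do not prove \eqref{eq:claim} in the remaining case, in which the setup is charged, the floor function is unavailable, and $\log\kappa$ exceeds the bound above. The proof in \cite{csy23} does not cover this case either. Its convergence lemma fails once $\kappa$ exceeds an absolute constant (Appendix~\ref{app:newton}).
\end{remark}

\subsection{Copyright Protection at \texorpdfstring{$x^*$}{}}\label{sec:protect}

Theorem~16 of \cite{csy23} assumes the two inequalities below (see Appendix~I there) and asserts a gap of $\tau_c:=\sqrt{2\gamma_c}/n_1-\epsilon_2/n_2$. This value needs a correction, which vanishes when $\epsilon_1=0$.

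\begin{theorem}\label{thm:protect}
Let $a:=\sqrt{2\gamma_c}$ and $\epsilon_1,\epsilon_2\ge0$. Suppose that $\frac12\ell_1(x^*)+\gamma_c/\ell_1(x^*)\le a+\epsilon_1$ and $\ell_2(x^*)\le\epsilon_2$. Then
\[
\frac{\ell_1(x^*)}{n_1}-\frac{\ell_2(x^*)}{n_2}\ \ge\ \tau_c-\frac{\sqrt{\epsilon_1^2+2a\epsilon_1}-\epsilon_1}{n_1}.
\]
The inequality can fail if the last term is omitted.
\end{theorem}

The proof is in Appendix~\ref{app:protect}.

\section{Conclusion}

The weights that \cite{csy23} requires for convexity already make the relaxed objective nearly quadratic on all of $\R^d$. One sketch of the regularizer is therefore a good preconditioner everywhere, and the local theory of Newton's method is not needed. We leave open whether the $\log\kappa$ term in the setup can be removed, within the same budget, without the floor function.

\appendix
\section*{Appendix}

\textbf{Road map.} Appendices~\ref{app:grad}, \ref{app:psd} and~\ref{app:main} prove Theorem~\ref{thm:main}. Appendices~\ref{app:lip} and~\ref{app:free} prove Theorem~\ref{thm:free}. Appendix~\ref{app:protect} proves Theorem~\ref{thm:protect}. Appendix~\ref{app:newton} gives the counterexample cited in Remark~\ref{rem:scope}.

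\section{Gradients and Directional Derivatives}\label{app:grad}

\begin{lemma}\label{lem:line}
Suppose that
\begin{itemize}
\item $z,u,b\in\R^n$, with $\|u\|_2\le1$ and $\|b\|_2\le1$;
\item $p(t)=s(z+tu)$, and $c(t)$ is either $p(t)-b$ or $E(p(t)-b)$.
\end{itemize}
Then $q(t):=\|c(t)\|_2^2$ satisfies $(q')^2\le2q$ and $|q''|\le5$.
\end{lemma}

\begin{proof}
Put $v_i:=u_i-\langle p,u\rangle$, and let $V:=\sum_ip_iv_i^2$ be the variance of the entries of $u$ under $p$. These entries lie in an interval of length $\sqrt2$. The variance is at most the mean squared distance to the midpoint of that interval, so $V\le1/2$ (Popoviciu's inequality). Differentiation gives
\begin{equation}\label{eq:softmax}
p_i'=p_iv_i,\qquad v_i'=-V,\qquad p_i''=p_i(v_i^2-V).
\end{equation}
Because $p$ is a probability vector,
\begin{equation}\label{eq:c}
\|c\|_2\le2,\qquad \|c'\|_2^2\le\sum_ip_i^2v_i^2\le V\le\tfrac12,\qquad \|c''\|_2\le\|p''\|_1\le2V\le1 .
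\end{equation}
By Cauchy--Schwarz, $(q')^2=4\langle c,c'\rangle^2\le2q$ and $|q''|\le2\|c'\|_2^2+2|\langle c,c''\rangle|\le5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The first identity in \eqref{eq:softmax} says that $p'=Ju$. So the symmetric matrix $J$ is the Jacobian of $s$, and the formula is the chain rule. Multiplying a vector by $J$ takes time $O(n)$, by $A$ or $A^\top$ time $O(\nnz(A))$, and by $P^{-1}$ time $O(d^2)$.
\end{proof}

\section{Lower and Upper Bounds on Hessian}\label{app:psd}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
Fix $z$ and a unit vector $u$, and let $q(t)=\|E(s(z+tu)-b)\|_2^2$. At $t=0$,
\begin{align*}
|u^\top\nabla^2\phi(z)u|
&\le \tfrac52+\gamma_c\,\big|\psi''(q)(q')^2+\psi'(q)q''\big|\\
&\le \tfrac52+\gamma_c\Big(\frac{16q}{\max\{q,\gamma\}^3}+\frac{40}{\gamma^2}\Big)\\
&\le \tfrac52+56\gamma_c\gamma^{-2}\ \le\ \tfrac{5}{16}K,
\end{align*}
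where the first step applies Lemma~\ref{lem:line} to the first term of $\phi$ and the chain rule to the second, the second step uses Lemma~\ref{lem:line} and \eqref{eq:psi}, and the last step uses $\gamma<1$.

Since $W^2\succeq(K+l/\sigma_{\min}(A)^2)I_n$, the matrix $\nabla^2\phi(z)+W^2$ lies between $\frac{11}{16}W^2$ and $\frac{21}{16}W^2$, and it is at least $(l/\sigma_{\min}(A)^2)I_n$. Both claims follow from $\nabla^2\Lh(x)=A^\top(\nabla^2\phi(Ax)+W^2)A$.
\end{proof}

\section{Minimizing Loss Guarantee}\label{app:main}

We quote one result, which concerns linear algebra only.

\begin{lemma}[Sparse subspace embedding, Theorem~9 in the arXiv version of \cite{nn13}]\label{lem:ose}
Let $\eta\in(0,1)$ and $\delta\in(0,0.1)$. There is a random matrix $\Pi$ with $n$ columns, $O(\eta^{-2}d\log^8(d/\delta))$ rows and $O(\eta^{-1}\log^3(d/\delta))$ nonzero entries per column that has the following property. For each fixed $U\in\R^{n\times d}$ with orthonormal columns, with probability at least $1-\delta$, all singular values of $\Pi U$ lie in $[1-\eta,1+\eta]$.
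\end{lemma}

The nonzero entries of $\Pi$ are scaled random signs in random positions, so $\Pi$ is sampled in time linear in their number.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Algorithm.} Draw $\Pi$ with $\eta=0.004$ and set $P:=(\Pi WA)^\top(\Pi WA)$. Apply Lemma~\ref{lem:ose} to an orthonormal basis of the range of $WA$. With probability at least $1-\delta$,
\[
0.99\,G\preceq P\preceq1.01\,G ,
\]
and we work on this event. Let $k\ge0$ be the least integer with $9^k\ge\tr(P)\tr(P^{-1})$. The setup computes $P^{-1}$ and $\Phi^k(x_0)$. Each iteration applies $\Phi$ once more, so the output is $\widetilde{x}=\Phi^{k+T}(x_0)$.

\textbf{Convergence per step.} The matrix $\Hb$ in \eqref{eq:error} is an average of Hessians, so Lemma~\ref{lem:psd} gives
\[
\tfrac23P\preceq\tfrac{11}{16}G\preceq\Hb\preceq\tfrac{21}{16}G\preceq\tfrac43P .
\]
Thus $\|I-P^{-1/2}\Hb P^{-1/2}\|\le1/3$. By \eqref{eq:error}, every $x\in\R^d$ satisfies
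\[
\|P^{1/2}(\Phi(x)-x^*)\|_2\le\tfrac13\|P^{1/2}(x-x^*)\|_2 .
\]

\textbf{Number of iterations.} Since $\|P\|\,\|P^{-1}\|\le\tr(P)\tr(P^{-1})\le9^k$,
\[
\|\widetilde{x}-x^*\|_2\le\|P^{-1/2}\|\cdot3^{-k-T}\cdot\|P^{1/2}\|\,r_0\le3^{-T}r_0\le\epsilon .
\]

\textbf{Cost.} Forming $\Pi WA$ takes time $O(\nnz(A)\log^3(d/\delta))$. Forming $P$ from blocks of $d$ rows and inverting it takes time $O(d^\omega\log^8(d/\delta))$. Since $\tr(P)\tr(P^{-1})\le2d^2\kappa^2$, we have $k=O(\log(2d)+\log\kappa)$. Each application of $\Phi$ takes time $O(\nnz(A)+d^2)$ by Lemma~\ref{lem:grad}.
\end{proof}

\section{Hessian is Lipschitz}\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Keep the notation of Lemma~\ref{lem:line}. Differentiating \eqref{eq:softmax} gives
\[
V'=\sum_ip_iv_i^3,\qquad p_i'''=p_i(v_i^3-3Vv_i-V').
\]
Since $|v_i|\le\sqrt2$, we get $\|c'''\|_2\le\|p'''\|_1\le5\sqrt2\,V\le4$. With \eqref{eq:c}, this yields $|q'|\le3$ and $|q'''|=|6\langle c',c''\rangle+2\langle c,c'''\rangle|\le21$. By \eqref{eq:psi},
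\[
|(\psi\circ q)'''|=|\psi'''(q)(q')^3+3\psi''(q)q'q''+\psi'(q)q'''|\le8\gamma^{-4}(27+45+21)=744\gamma^{-4}.
\]
So the symmetric trilinear form $F=\nabla^3\phi(z)$ satisfies $|F[u,u,u]|\le(11+744\gamma_c\gamma^{-4})\|u\|_2^3$ for all $u$. For unit vectors $u$ and $e$, the identity
\[
6F[u,u,e]=F[u+e,u+e,u+e]-F[u-e,u-e,u-e]-2F[e,e,e]
\]
gives $|F[u,u,e]|\le3(11+744\gamma_c\gamma^{-4})$. This bounds the Lipschitz constant of $\nabla^2\phi$. Composition with $A$ multiplies it by at most $\|A\|^3$, and the regularizer has a constant Hessian.
\end{proof}

\section{Minimizing Loss Guarantee for Every Condition Number}\label{app:free}

\begin{lemma}[Kronecker substitution]\label{lem:kron}
Let $X,Y\in\R^{n\times d}$ and $\eta>0$. If the floor function has unit cost, then a matrix $Z$ with $\|Z-X^\top Y\|\le\eta$ can be computed in time $O(n+\nnz(X)+\nnz(Y)+d^2)$.
\end{lemma}

\begin{proof}
Let $\alpha\ge1$ bound the absolute values of all entries, and put $Q:=1+3\alpha nd/\eta$. Round entrywise to $X_1:=\lfloor QX\rfloor$ and $Y_1:=\lfloor QY\rfloor$, which leaves zero entries zero. Let $C:=X_1^\top Y_1$. Each entry of $Z:=C/Q^2$ is within $3\alpha n/Q\le\eta/d$ of the corresponding entry of $X^\top Y$, so it suffices to find $C$.

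Choose an integer $N>2n(Q\alpha+1)^2$, so that $|C_{ij}|<N/2$. Multiply the vector $(1,N,\dots,N^{d-1})^\top$ by $Y_1$ and then by $X_1^\top$. This gives the integers $m_i=\sum_jC_{ij}N^{j-1}$. The map $m\mapsto\lfloor m/N+1/2\rfloor$ deletes the lowest signed digit in base $N$, and that digit is $m-N\lfloor m/N+1/2\rfloor$. Hence all entries of $C$ are read off in $O(d^2)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\textbf{Convergence.} Take any $P$ with $\|P-\nabla^2\Lh(x_0)\|\le0.1l$. By Lemma~\ref{lem:psd}, $P$ is invertible and $\|P^{-1}\|\le1/(0.9l)$. If $\|x-x^*\|_2\le r_0$, then the segment from $x^*$ to $x$ stays within distance $2r_0$ of $x_0$. Lemma~\ref{lem:lip} then gives $\|P-\Hb\|\le0.1l+2\Lambda r_0\le0.3l$. By \eqref{eq:error},
\[
\|\Phi(x)-x^*\|_2\le\|P^{-1}\|\,\|P-\Hb\|\,\|x-x^*\|_2\le\tfrac13\|x-x^*\|_2 .
\]
By induction, $\|\Phi^T(x_0)-x^*\|_2\le3^{-T}r_0\le\epsilon$.

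\textbf{Cost.} Use the notation of Lemma~\ref{lem:grad} at $x_0$, and put $g:=Jh$. By \eqref{eq:softmax}, $\langle h,p''\rangle=\sum_ig_iv_i^2$. Also $\sum_ig_i=0$. The chain rule therefore gives
\[
\nabla^2\phi(Ax_0)=\diag(g)-gp^\top-pg^\top+J\big(I+2\gamma_c\psi'E+4\gamma_c\psi''Ecc^\top E\big)J ,
\]
with $\psi'$ and $\psi''$ evaluated at $\ell_1(x_0)$. This is a diagonal matrix plus $O(1)$ rank-one matrices, whose factors are found in time $O(n)$. So $\nabla^2\Lh(x_0)$ equals $A^\top DA$, for a known diagonal matrix $D$, plus a matrix computable in time $O(\nnz(A)+d^2)$.

Lemma~\ref{lem:kron} with $X=A$, $Y=DA$ and $\eta=0.1l$ now supplies $P$. Without the floor function, compute $A^\top DA$ exactly in time $O(nd^{\omega-1})$. Inverting $P$ takes time $O(d^\omega)$, and Lemma~\ref{lem:grad} gives the cost of an iteration.
\end{proof}

\section{Copyright Protection at \texorpdfstring{$x^*$}{}}\label{app:protect}

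\begin{proof}[Proof of Theorem~\ref{thm:protect}]
With $q=\ell_1(x^*)$, the first hypothesis reads $q^2-2(a+\epsilon_1)q+a^2\le0$. Hence $q\ge a+\epsilon_1-\sqrt{\epsilon_1^2+2a\epsilon_1}$. Divide by $n_1$ and use $\ell_2(x^*)\le\epsilon_2$.

For the last claim, take $n_1=n_2=d=1$, $A=(1,0)^\top$, $b=(1/4,3/4)^\top$ and $\gamma_c=1/128$, so that $a=1/8$. Then $\ell_1=\ell_2$ identically, and the gap is $0$. As $w_1\to\infty$, the bound $\frac12w_1^2(x^*)^2\le L(0)$ forces $x^*\to0$. So $\ell_2(x^*)\to1/16$ and $\frac12\ell_1(x^*)+\gamma_c/\ell_1(x^*)\to a+1/32$. For large weights both hypotheses hold with $\epsilon_1=\epsilon_2=0.07$, but $\tau_c=0.055>0$.
\end{proof}

\section{Approximate Newton Method}\label{app:newton}

The iterative shrinking lemma in \cite[Appendix~J]{csy23}, quoted there from \cite{lsz23}, concerns a step $x_1=x_0-\widetilde{H}^{-1}\nabla L(x_0)$. Here $(1-\epsilon_0)H\preceq\widetilde{H}\preceq(1+\epsilon_0)H$ and $H=\nabla^2L(x_0)$. With $\epsilon_0=0.01$, it is used to conclude that $\|x_1-x^*\|_2\le0.4\|x_0-x^*\|_2$ for $x_0$ near $x^*$.

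Take any instance with $d=2$ that satisfies Assumption~\ref{ass}. Choose orthonormal coordinates in which $\nabla^2L(x^*)$ is a multiple of $\diag(1,\rho^2)$, with $\rho\ge1$. By Lemma~\ref{lem:psd}, $\rho\ge\sqrt{11/21}\,\kappa$, and the hypotheses place no bound on $\kappa$. Let
\[
x_0=x^*+(0,r)^\top,\qquad
\widetilde{H}=H^{1/2}\begin{pmatrix}1&\epsilon_0\\ \epsilon_0&1\end{pmatrix}H^{1/2}.
\]
This $\widetilde{H}$ satisfies the required bounds, and
\[
\lim_{r\to0}\frac{x_1-x^*}{r}
=\begin{pmatrix}0\\1\end{pmatrix}-\frac{1}{1-\epsilon_0^2}\begin{pmatrix}-\epsilon_0\rho\\1\end{pmatrix}
=\frac{\epsilon_0}{1-\epsilon_0^2}\begin{pmatrix}\rho\\-\epsilon_0\end{pmatrix}.
\]
For $\rho\ge100$ and all small $r$, the step increases the Euclidean error. This refutes the lemma, though not the claim \eqref{eq:claim} itself. It is the reason that Appendix~\ref{app:main} measures progress in the norm of $P$ and converts to the Euclidean norm only once.

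\end{document}
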